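# On the Composition of Acyclic Subdigraph Systems along Three Nodes, and Feedback Arc Sets in Graphs Not Contractible to $K_5$

Claude

*Autonomous unpublished manuscript*

We study the composition of acyclic subdigraph independence systems by the identification of three nodes. Fix a finite set of weighted digraphs with three terminals, copies of which may be inserted into the faces of a planar digraph. We show that the resulting feedback arc set problem is polynomially solvable if every member of the set satisfies a simple three-term condition, and NP-hard otherwise. In particular, the problem is NP-hard in digraphs not contractible to $K_5$, even with unit weights, and the associated polytopes have no extended formulation of polynomial size. The same holds if $K_5$ is replaced by $K_{3,5}$, or by any nonplanar graph in which no two nodes of degree three have the same neighbours. On the other hand, the problem is polynomially solvable if the excluded graph is $K_{3,4}$ or arises from a planar graph by duplicating one node of degree three. This determines the complexity for every complete or complete bipartite excluded graph.

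## 1. INTRODUCTION

Let $D=(V,A)$ be a digraph without loops. The arc sets containing no dicycle form an independence system $(A,\mathscr I)$, whose circuits are the dicycles of $D$. The complement of an independent set is a *feedback arc set*. Finding an independent set of maximum weight is therefore equivalent to the *feedback arc set problem* (*FAS*):

> Given nonnegative rational weights on the arcs of $D$, find a feedback arc set of minimum total weight.

We denote this minimum by $\tau(D)$, and the convex hull of the incidence vectors of the members of $\mathscr I$ by $P(\mathscr I)$. A graph is *contractible* to $H$ if it has $H$ as a minor. All undirected graphs are simple, and undirected notions applied to a digraph refer to its underlying simple graph.

Problem (FAS) is NP-hard (cf. Karp [14]). In planar digraphs it is polynomially solvable (cf. Frank [10]), and by the theorem of Lucchesi and Younger [15] the dicycle inequalities and the trivial inequalities describe $P(\mathscr I)$. In the language of Euler and Mahjoub [8], the system is then *linearly relaxable*. Barahona, Fonlupt, and Mahjoub [4] carried these results over to digraphs not contractible to $K_{3,3}$ by composing digraphs along two nodes. More recent work treats bounded tree-width (cf. Bonamy *et al.* [5]), bounded degree (cf. Bai *et al.* [2]), and approximation on surfaces (cf. Sun [22]).

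For bipartite subgraphs the composition method goes further, because it also works along three nodes. The max-cut problem is polynomially solvable in graphs not contractible to $K_5$ (cf. Barahona [3]), and their bipartite subgraph systems are linearly relaxable (cf. Fonlupt *et al.* [9]). The algorithm extends to every excluded graph that can be drawn with one crossing (cf. Kamiński [13]). Euler and Mahjoub [8] placed the two-node compositions of both systems in a common framework, in which one part is removed at the price of modifying a few weights in the other. It is natural to ask whether this can be done for acyclic subdigraphs along three nodes, and whether (FAS) is tractable without a $K_5$ minor. We know of no earlier answer to either question.

We answer both. A part attached along three nodes can be replaced by a part drawn in a disc if and only if its six conditional optima satisfy a three-term condition. If any one fixed part violates this condition, then inserting copies of it into the faces of planar digraphs makes (FAS) NP-hard.

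The condition already fails for a part with two inner nodes, which are *twins*: they have degree three and the same neighbours. Consequently (FAS) is NP-hard in digraphs not contractible to $H$, for every nonplanar graph $H$ without twins, and in particular for $H=K_5$. The polytopes of these digraphs have no extended formulation of polynomial size. Conversely, we extend the polynomial algorithm from $H=K_{3,3}$ to $H=K_{3,4}$, and to every $H$ that becomes planar when one twin is deleted. This settles all complete and complete bipartite graphs $H$, and all $H$ without two disjoint pairs of twins. Some graphs with several pairs of twins remain open.

Section 2 introduces the three-term condition. Section 3 deals with the associated polyhedra, and Section 4 with the complexity of (FAS) in composed digraphs. Excluded minors are the subject of Section 5. The open cases are described in the last section.

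## 2. COMPOSING DIGRAPHS ALONG THREE NODES

Given a linear order $\prec$ of the nodes of $D$, an arc $(u,v)$ is *backward* if $v\prec u$. The *cost* of the order is the total weight of its backward arcs. The backward arcs form a feedback arc set, and every feedback arc set contains the backward arcs of some order. So $\tau(D)$ is the minimum cost of an order. We use the Lucchesi–Younger theorem in the following form: if $D$ is planar with weights $w$, then

$$\tau(D)=\min\{w^Ty:\ y\geqslant 0,\ y(C)\geqslant 1\text{ for every dicycle }C\}.$$

A *piece* is a weighted digraph $P$ with three distinguished nodes $a,b,c$, its *terminals*. It is *flat* if it can be drawn without crossings in a closed disc with the terminals on the boundary. For each of the six orders $\pi$ of the terminals, let $f_P(\pi)$ be the minimum cost of an order of $P$ that induces $\pi$. We call $f_P$ the *profile* of $P$. To *attach* $P$ to a digraph $D$ is to identify its terminals with three distinct nodes of $D$. All other nodes and all arcs of $P$ are new.

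**LEMMA (2.1).** *Let pieces $P_1,\dots,P_k$ be attached to $D$, and let $\prec$ be an order of $D$ inducing $\pi_i$ on the terminals of $P_i$. The minimum cost of an extension of $\prec$ to the composed digraph is the cost of $\prec$ plus $\sum_i f_{P_i}(\pi_i)$.*

*Proof.* The arc sets are disjoint, so this is a lower bound. Two linear orders that agree on their common elements have a common extension. Applying this once for each piece shows that the bound is attained. ∎

Thus a piece may be replaced by any other whose profile differs from its own by a constant. Writing $f=f_P$, we pair each order with its reverse and put

$$m_a=f(cab)+f(bac),\qquad m_b=f(abc)+f(cba),\qquad m_c=f(bca)+f(acb),$$

$$d_a=f(cab)-f(bac),\qquad d_b=f(abc)-f(cba),\qquad d_c=f(bca)-f(acb).$$

These six numbers determine $f$. We say that $P$ satisfies the *three-term condition* if

> the minimum of $m_a,m_b,m_c$ is attained at least twice. (1)

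Condition (1) has the form of the exchange axiom for a valuated matroid of rank two on four elements (cf. Dress and Wenzel [7]). Its role below resembles that of the matchgate identities in planar counting problems (cf. Valiant [23]).

**LEMMA (2.2).** *By adding arcs of nonnegative weight between the terminals, one can give $(d_a,d_b,d_c)$ any prescribed rational value. This increases $m_a,m_b,m_c$ by a common amount.*

*Proof.* An arc is backward in exactly one of two mutually reverse orders. So an arc of weight $\lambda$ adds $\lambda$ to each of $m_a,m_b,m_c$. The arcs $(b,a)$, $(c,b)$, $(a,c)$ of weight $\lambda$ add to $(d_a,d_b,d_c)$ the vectors

$$\lambda(1,1,-1),\qquad \lambda(-1,1,1),\qquad \lambda(1,-1,1),$$

respectively, and the opposite arcs add their negatives. The three directions are linearly independent. ∎

The *star* $S_b$ of weight $\lambda$ is the piece with one inner node $x$ and the arcs $(a,x),(c,x),(x,b)$, each of weight $\lambda$. Its profile is $0$ if $b$ is the last terminal. Otherwise one of the paths $axb$, $cxb$ contains a backward arc, and placing $x$ last shows that the profile is $\lambda$. Hence $(m_a,m_b,m_c)=(\lambda,2\lambda,\lambda)$. The stars $S_a$ and $S_c$ are defined symmetrically.

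We call a piece a *switch* of value $\mu$ if

$$f(abc)=\mu,\qquad f(cba)=\mu+1,\qquad f(\pi)\geqslant\mu+1\quad\text{for the other four orders }\pi.$$

**LEMMA (2.3).** *A piece violating* (1) *can be turned into a switch by renaming its terminals, multiplying its weights by a positive rational number, and adding arcs between the terminals.*

*Proof.* Name the terminals so that $m_b<m_a\leqslant m_c$, and scale so that $m_a=m_b+1$. By Lemma (2.2) we can make $(d_a,d_b,d_c)=(0,-1,0)$ while keeping these relations. With $\mu=f(abc)$ we then have $f(cba)=\mu+1$ and $m_b=2\mu+1$. Each of the other four values equals $m_a/2$ or $m_c/2$, and so is at least $\mu+1$. ∎

We can now say which pieces can be replaced by flat ones.

**THEOREM (2.4).** *For a piece $P$ the following statements are equivalent:*

(i) *$P$ satisfies* (1)*;*

(ii) *$f_P-f_Q$ is constant for some piece $Q$ consisting of one star and of arcs between the terminals;*

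(iii) *$f_P-f_Q$ is constant for some flat piece $Q$.*

*Proof.* Assume (i), say $m_a=m_c\leqslant m_b$. Take the star $S_b$ of weight $m_b-m_a$, and use Lemma (2.2) to give it the same $d_a,d_b,d_c$ as $P$. The numbers $m_a,m_b,m_c$ of the two pieces then differ by a common constant, and (ii) follows. Clearly (ii) implies (iii).

Adding a constant to the profile does not affect (1). So it remains to show that every flat piece satisfies (1). If one does not, Lemma (2.3) yields a flat switch, of value $\mu$ say. Add to it an arc $(b,a)$ of weight $1$, and call the resulting flat piece $P'$. Its profile equals $\mu+1$ at $abc$ and at $cba$. It is at least $\mu+1$ everywhere, and at least $\mu+2$ when $b$ is last.

Now attach the star $S_b$ of weight $1$, drawn outside the disc. We obtain a planar digraph $D$, and $\tau(D)\geqslant\mu+2$ by Lemma (2.1).

Let $F_1$ and $F_2$ be the sets of backward arcs in cheapest orders of $P'$ inducing $abc$ and $cba$, respectively. Let $y$ be half the sum of the incidence vectors of $F_1$, $F_2$, and $\{(x,b)\}$, where $x$ is the inner node of the star. A dicycle avoiding $x$ meets both $F_1$ and $F_2$. A dicycle through $x$ contains $(x,b)$ and a dipath of $P'$ from $b$ to $a$ or to $c$. This dipath meets $F_1$ in the first case and $F_2$ in the second. Thus $y(C)\geqslant1$ for every dicycle $C$. But $y$ has weight $\mu+\frac32$, contrary to the Lucchesi–Younger theorem. ∎

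The vector $y$ is modelled on the half-integral points of Möbius ladders (cf. Grötschel, Jünger, and Reinelt [12]).

We close this section with an example. The *twin switch* consists of the stars $S_a$ and $S_c$ and the arc $(a,b)$, all seven arcs having weight $1$. The two stars together cost $2$ if $b$ is last, and $1$ otherwise. The arc costs $1$ if $b\prec a$. So the profile is $1$ at $abc$ and $2$ at every other order. This is a switch of value $1$, and it violates (1) because $(m_a,m_b,m_c)=(4,3,4)$.

## 3. THE ASSOCIATED POLYHEDRA

In this section we show that composition along three nodes produces stable set polytopes. Let $G=[V,E]$ be a plane graph of maximum degree at most three. We write $\alpha(G)$ for its stability number and $\mathrm{STAB}(G)$ for its stable set polytope. Given a switch $P$ of value $\mu$, we construct a digraph $D(G,P)$.

For each $v\in V$ take four nodes $v_0,v_1,v_2,v_3$, placed clockwise on a small circle around $v$. Draw the arc $g_v=(v_2,v_0)$, of weight $1$, as a diagonal. On its two sides attach copies of $P$, with

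$$(a,b,c)=(v_0,v_1,v_2)\qquad\text{and}\qquad(a,b,c)=(v_0,v_2,v_3).$$

Let $A_v$ consist of $g_v$ and the arcs of these two copies. The pairs $(v_0,v_1)$, $(v_1,v_2)$, $(v_2,v_3)$ are the *ports* of $v$. We assign distinct ports to the edges at $v$, respecting their clockwise order.

Let $e=uv$ be an edge with ports $(p,q)$ at $u$ and $(p',q')$ at $v$. Take four new nodes $r,s,r',s'$, and let $A_e$ consist of the following arcs of weight $1$:

$$(q,r),\ (r,s),\ (s,p),\qquad (q',r'),\ (r',s'),\ (s',p'),\qquad (s,r'),\ (s',r).$$

This definition is symmetric in $u$ and $v$. The arcs form a ladder with rails $q\,r\,s'\,p'$ and $p\,s\,r'\,q'$. Both circles are numbered clockwise, so the ladder can be drawn along $e$ without crossings. Hence $D(G,P)$ is a plane digraph with copies of $P$ inserted into its faces.

Given an order, we say that $v$ *rises* if $v_0\prec v_1\prec v_2\prec v_3$, and that it *falls* if $v_3\prec v_2\prec v_1\prec v_0$.

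**LEMMA (3.1).** *The cost of an order on $A_v$ is at least $2\mu+1$ if $v$ rises, and at least $2\mu+2$ otherwise. The first bound is attained by an order in which $v$ rises, and the second by one in which $v$ falls.*

*Proof.* If $v_2\prec v_0$, each switch costs at least $\mu+1$. If $v_0\prec v_2$, then $g_v$ costs $1$, and unless $v$ rises one of the switches costs at least $\mu+1$. The last assertion follows from Lemma (2.1). ∎

**LEMMA (3.2).** *The cost of an order on $A_e$ is at least $1$. It is at least $2$ if both ends of $e$ rise.*

*Proof.* The dicycle $r\,s\,r'\,s'$ contains a backward arc. If $p\prec q$ and $p'\prec q'$, then so does each of the disjoint dipaths $q\,r\,s\,p$ and $q'\,r'\,s'\,p'$. ∎

**LEMMA (3.3).** *For every stable set $S$ of $G$ there is a feedback arc set $F$ of $D(G,P)$ such that*

(i) *for $v\in S$, the set $F\cap A_v$ has weight $2\mu+1$ and contains $g_v$;*

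(ii) *for $v\notin S$, the set $F\cap A_v$ has weight $2\mu+2$ and does not contain $g_v$;*

(iii) *$|F\cap A_e|=1$ for every $e\in E$.*

*Proof.* For each $v$ order the nodes of its two switches as in Lemma (3.1), letting $v$ rise if $v\in S$ and fall otherwise. Put the backward arcs of $A_v$ into $F$. For each edge $e$ name the ends $u,v$ so that $v\notin S$, and put the arc $(r,s)$ into $F$.

After the deletion of $F$, no arc leaves $r$ and no arc enters $s$. So the only arcs of $A_e$ that could lie on a dicycle are those of the dipath $q'\,r'\,s'\,p'$. Both its ends belong to $v$, and $q'\prec p'$ because $v$ falls. Inserting $r',s'$ directly after $q'$ in the order chosen for $v$ makes none of its arcs backward. Hence no dicycle remains. ∎

**COROLLARY (3.4).** $\tau(D(G,P))=(2\mu+2)|V|+|E|-\alpha(G)$.

*Proof.* Lemma (3.3) gives the upper bound. Conversely, take any order. Let $S$ be the set of rising nodes, and let $\varepsilon(S)$ be the number of edges of $G$ inside $S$. By Lemmas (3.1) and (3.2) the cost is at least

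$$(2\mu+2)|V|+|E|-(|S|-\varepsilon(S)).$$

Deleting one end of each edge inside $S$ leaves a stable set, so $|S|-\varepsilon(S)\leqslant\alpha(G)$. ∎

We write $D(G)$ for $D(G,P)$ when $P$ is the twin switch. It has unit weights, and every node is incident with at most eight arcs.

A second construction is the analogue of Barahona's reduction for max-cut [3]. The digraph $D^*(G)$ has the nodes of $G$, a further node $z$, and an arc $(v,z)$ for every $v\in V$. For every edge $e=uv$ we attach the two stars $S_u$ and $S_v$ on the terminals $u,z,v$, and denote their arc set by $A_e^*$. All weights are $1$. The two stars cost $2$ if both $u$ and $v$ precede $z$, and $1$ otherwise. By Lemma (2.1), the cheapest order in which exactly the nodes of $S\subseteq V$ precede $z$ costs $|V|-|S|+|E|+\varepsilon(S)$. Therefore

$$\tau(D^*(G))=|V|+|E|-\alpha(G).\tag{3.5}$$

Deleting $z$ leaves $G$ with every edge replaced by two parallel paths. So $D^*(G)$ is an *apex graph*, that is, it can be made planar by deleting at most one node.

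**THEOREM (3.6).** *For each of the digraphs $D(G)$ and $D^*(G)$, the polytope $\mathrm{STAB}(G)$ is an affine image of a face of $P(\mathscr I)$.*

*Proof.* The substitution $y=\mathbf 1-x$ maps $P(\mathscr I)$ onto the convex hull of the incidence vectors of feedback arc sets. For each feedback arc set $F$ fix an order whose backward arcs lie in $F$.

*Case 1.* The digraph is $D(G)$. Here $\mu=1$, and $g_v$ is backward whenever $v$ rises. By Lemmas (3.1) and (3.2), the inequalities

$$y(A_v)+y_{g_v}\geqslant4\quad(v\in V),\qquad y(A_e)\geqslant1\quad(e\in E)$$

are valid. Consider the face on which all of them hold with equality, and let $F$ correspond to one of its vertices. If $g_v\in F$, then $|F\cap A_v|=3$, so $v$ rises. By Lemma (3.2) no edge has two rising ends. Hence $\{v:g_v\in F\}$ is stable. By Lemma (3.3) every stable set arises in this way. So the projection of the face on the coordinates $y_{g_v}$ is $\mathrm{STAB}(G)$.

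*Case 2.* The digraph is $D^*(G)$. The inequalities $y(A_e^*)\geqslant1$ are valid, and we take the face on which they hold with equality. If $F$ belongs to this face, then no edge has both ends before $z$. So $\{v:(v,z)\notin F\}$ is stable. Every stable set $S$ is obtained from a cheapest order in which exactly $S$ precedes $z$. ∎

An *extended formulation* of a polytope is a linear system, possibly with additional variables, whose solution set projects onto the polytope. Taking faces and affine images does not increase the number of inequalities needed. Avis and Tiwary [1, Section 3.4] constructed cubic planar graphs with $O(n)$ nodes whose stable set polytopes need $2^{\Omega(n^{1/4})}$ inequalities. Both of our constructions have linear size, so we obtain

**COROLLARY (3.7).** *For every $n$ there are digraphs $D(G)$ and $D^*(G)$ with $O(n)$ nodes for which every extended formulation of $P(\mathscr I)$ has $2^{\Omega(n^{1/4})}$ inequalities.*

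## 4. SOLVING THE FEEDBACK ARC SET PROBLEM IN COMPOSED DIGRAPHS

Let $\mathscr F$ be a fixed finite set of pieces. An instance of FAS($\mathscr F$) is given by a plane weighted digraph together with a family of closed discs. Each disc meets the drawing in exactly three nodes, which lie on its boundary, and two discs meet only in nodes. For each disc a copy of a member of $\mathscr F$ is attached at its three nodes, in any of the six possible ways. The task is to solve (FAS) in the composed digraph.

**THEOREM (4.1).** *If every member of $\mathscr F$ satisfies* (1)*, then* FAS($\mathscr F$) *is polynomially solvable. Otherwise it is NP-hard.*

*Proof.* In the first case replace each piece by the flat piece of Theorem (2.4)(ii), drawn in its disc. The result is planar, so an optimal order can be found in polynomial time. Restrict it to the nodes of the given plane digraph and extend it optimally to the original pieces. By Lemma (2.1) this solves the instance.

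Now let $P\in\mathscr F$ violate (1). By Lemma (2.3), multiplying its weights by some $\lambda>0$ and adding arcs between its terminals gives a switch $P'$. Take $D(G,P')$ and divide all weights by $\lambda$. Draw the added arcs just outside the discs, so that they belong to the plane digraph. This is an instance of FAS($\mathscr F$), and by Corollary (3.4) its optimum determines $\alpha(G)$. Computing $\alpha(G)$ is NP-hard for planar graphs of maximum degree three (cf. Garey and Johnson [11]). ∎

We record three algorithmic tools for the next section. First, an order $abc$ can be *forced* by adding arcs $(a,b)$ and $(b,c)$ whose weights exceed the total weight. In particular, the profile of a flat piece, together with orders attaining it, can be found by solving six planar problems. Second, (FAS) is polynomially solvable in digraphs of bounded tree-width, by dynamic programming over the orders of the bags (cf. [5]). The third tool is the composition along two nodes of [4, 8], which we include for completeness.

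**LEMMA (4.2).** *If* (FAS) *is polynomially solvable for the $3$-connected members of a minor-closed class of graphs, then it is polynomially solvable for the whole class.*

*Proof.* Blocks can be treated separately, and graphs with at most three nodes are trivial. So let the underlying graph $G$ be $2$-connected and have a cut of two nodes. Choose such a cut $\{u,v\}$ and a component $C$ of $G-\{u,v\}$ with $|C|$ minimum. Both

$$G_1=G[C\cup\{u,v\}]+uv\qquad\text{and}\qquad G_2=(G-C)+uv$$

are minors of $G$. By the minimality of $C$, the graph $G_1$ is a triangle or is $3$-connected.

Two calls on $G_1$ give the minimum costs $f(uv)$ and $f(vu)$ of the subdigraph on $C\cup\{u,v\}$ under the two orders of $u$ and $v$. Replace this subdigraph by an arc $(v,u)$ of weight $f(uv)$ and an arc $(u,v)$ of weight $f(vu)$. As in Lemma (2.1), the optimum is unchanged. The total weight does not grow, because the costs of an order and of its reverse add up to the total weight. We continue with $G_2$, which has fewer nodes. ∎

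## 5. ON THE FEEDBACK ARC SET PROBLEM IN GRAPHS NOT CONTRACTIBLE TO A GIVEN GRAPH

Let $X$ be a stable set of nodes of degree three in a planar graph $G_0$. For each $x\in X$ add a new node $x'$ with the same neighbours as $x$. We call the resulting graph *twinned planar*, and *once-twinned* if $|X|\leqslant1$. For example, $K_{3,3}$ is once-twinned and $K_{3,4}$ is twinned planar.

Every $D(G)$ is twinned planar. Indeed, deleting one of the two inner nodes from each twin switch leaves a planar graph.

**LEMMA (5.1).** *Every minor of a twinned planar graph is twinned planar.*

*Proof.* Deleting an isolated node causes no difficulty. Consider the deletion or contraction of an edge.

*Case 1.* The edge is incident with $x$ or $x'$ for some $x\in X$. Let $a,b,c$ be the neighbours of $x$; none of them is in $X$. By symmetry the edge is $x'a$. Any two edges at $x$ are consecutive in a drawing of $G_0$. After deletion, the path $bx'c$ can therefore be drawn alongside $bxc$. After contraction, the edges $ab$ and $ac$ can be drawn alongside $axb$ and $axc$. In either case we enlarge $G_0$ accordingly and remove $x$ from $X$.

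*Case 2.* The edge is incident with no such node. Perform the operation in $G_0$. A contraction may reduce the degree of some nodes $x\in X$ to two. For each of them we draw the path through $x'$ alongside the path through $x$, and remove $x$ from $X$. ∎

**THEOREM (5.2).** *Let $H$ be a graph that is not twinned planar, or is not an apex graph. Then* (FAS) *with unit weights is NP-hard in digraphs not contractible to $H$. Moreover, for every $n$ this class contains a digraph with $O(n)$ nodes for which every extended formulation of $P(\mathscr I)$ has $2^{\Omega(n^{1/4})}$ inequalities. If $H$ is not twinned planar, both statements hold for digraphs of maximum degree eight.*

*Proof.* If $H$ is not twinned planar, then by Lemma (5.1) no $D(G)$ is contractible to $H$. If $H$ is not an apex graph, then no $D^*(G)$ is contractible to $H$, since minors of apex graphs are apex graphs. Now apply [11], Corollary (3.4), equation (3.5), and Corollary (3.7). ∎

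A nonplanar graph without twins is not twinned planar. Neither is $K_{3,5}$, because at most two of its nodes of degree three can belong to $G_0$, and each of them receives at most one twin. Hence we have

**COROLLARY (5.3).** *The conclusions of Theorem* (5.2)*, including the degree bound, hold for $H=K_5$, for $H=K_{3,5}$, and for every nonplanar graph $H$ without twins.*

We turn to the polynomial cases. A *lobe* of a $3$-connected graph $G$ is a nonempty node set $L$ that has exactly three neighbours outside $L$. We denote the set of these neighbours by $N(L)$. The edges meeting $L$ form a piece with terminals $N(L)$, and we call $L$ flat if this piece is flat.

If $Z$ is a cut of three nodes, then every component of $G-Z$ is adjacent to all of $Z$. So any nonempty union of such components is a lobe. A union of two or more of them is not flat, since $K_{3,3}$ is not planar. We call $Z$ *crowded* if $G-Z$ has at least three components.

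In a tree-decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph induced by the bag, with its adhesion sets made complete. We need three known results.

**(A)** (Robertson and Seymour [20]; the algorithm is due to Demaine *et al.* [6].) *If $H$ can be drawn with at most one crossing, there is an integer $h$ with the following property. Every graph not contractible to $H$ has a tree-decomposition whose adhesion sets have at most three nodes and whose torsos are planar or of tree-width at most $h$. It can be found in polynomial time.*

**(B)** (The tripod lemma of Robertson and Seymour [18]; see also [21].) *If $L$ is a lobe of a $3$-connected graph and is not flat, then $L\cup N(L)$ contains five disjoint connected sets such that three of them contain one node of $N(L)$ each, and the other two are both adjacent to each of these three.*

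**(C)** (Marx, Seymour, and Wollan [16, 1.3], together with the fact [19] that large tree-width yields a tangle of large order.) *Let $H_0$ be a plane graph with three nodes $a,b,c$ on one face. There is an integer $k$ with the following property. Let $G'$ have tree-width at least $k$, and let $Z$ be a set of three nodes that meets every component of $G'-Y$ whenever $|Y|\leqslant2$. Then $G'$ has an $H_0$ minor in which the branch sets of $a,b,c$ contain one node of $Z$ each.*

Let $G$ be $3$-connected and take a decomposition as in (A). We may assume that no bag is contained in another. An edge of the tree with adhesion set $Z$ then splits the nodes outside $Z$ into two nonempty, nonadjacent sets, its *sides*. Hence $|Z|=3$, and both sides are lobes. The *branches* at a bag $B$ are the far sides of the tree edges at $B$. They partition the nodes outside $B$.

**LEMMA (5.4).** *Suppose that the torso $T$ of $B$ is drawn without crossings on the sphere. To every branch $L$ at $B$ for which $N(L)$ is not crowded, one can assign a face of $T$ bounded by the triangle on $N(L)$, in such a way that distinct branches receive distinct faces.*

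*Proof.* Let $Z=N(L)$. Nodes of $T$ on different sides of the triangle on $Z$ lie in different components of $G-Z$. Otherwise a path joining them in $G-Z$ would give a path in $T-Z$, after replacing its passages through branches by torso edges. So the number of branches with neighbourhood $Z$, plus the number of sides of the triangle containing a node of $T$, is at most the number of components of $G-Z$. That number is two. A side containing no node is a face, so there are enough faces for these branches. ∎

**THEOREM (5.5).** *Let $H$ be a fixed once-twinned graph. Then the nonplanar $3$-connected graphs not contractible to $H$ have bounded tree-width, and* (FAS) *is polynomially solvable in digraphs not contractible to $H$.*

*Proof.* By Lemma (4.2) it suffices to prove the first assertion. If $H$ is planar, replace it by its disjoint union with $K_{3,3}$. So we may assume that $H$ has twins $x,x'$ with neighbours $a,b,c$, and that $H-x'$ is planar. Placing $x'$ next to $x$ gives a drawing of $H$ with one crossing, so (A) provides an integer $h$. The graph $H_0=H-\{x,x'\}$ has a drawing with $a,b,c$ on one face, so (C) provides an integer $k$.

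Suppose that $G$ is $3$-connected, nonplanar, not contractible to $H$, and of tree-width greater than $\max\{h,k+2\}$. Call a node set *heavy* if it induces a graph of tree-width at least $k$.

CLAIM 1. *If the complement of a lobe $L$ is heavy, then $L$ is flat.*

*Proof.* Put $G'=G-L$ and $Z=N(L)$, and let $|Y|\leqslant2$. A component of $G'-Y$ missing $Z$ would be a component of $G-Y$ missing $L$, contrary to $3$-connectivity. So (C) gives an $H_0$ minor of $G'$ rooted at $Z$. If $L$ were not flat, the five sets of (B) would extend it to an $H$ minor of $G$.

CLAIM 2. *If $Z$ is a cut of three nodes, then $G-Z$ has exactly two components. One is heavy, and the other is flat and not heavy.*

*Proof.* Deleting three nodes lowers the tree-width by at most three, so some component $C$ is heavy. The union $L$ of the other components is flat by Claim 1, and hence is a single component. If $L$ were heavy, then $C$ would be flat as well, and $G$ would be planar.

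Direct every edge of the decomposition tree towards its heavy side, and let $B$ be a bag that no edge leaves. All branches at $B$ are flat and not heavy, and no adhesion set is crowded. If the torso of $B$ is planar, then $G$ is planar by Lemma (5.4). So the torso has tree-width at most $h$. Each branch $L$ has a tree-decomposition of width at most $k-1$. Add $N(L)$ to all its bags and join it to a decomposition of the torso. This shows that $G$ has tree-width at most $\max\{h,k+2\}$, a contradiction. ∎

The graph $K_{3,4}$ is not once-twinned. Here we use the replacement of pieces provided by Theorem (2.4).

**THEOREM (5.6).** (FAS) *is polynomially solvable in digraphs not contractible to $K_{3,4}$.*

*Proof.* Draw two crossing edges $b'b''$ and $c'c''$. In each of the four quadrants place a node adjacent to the two nearest ends, and join these four nodes to one outer node. Contracting $b'b''$ and $c'c''$ gives $K_{3,4}$. Thus a graph not contractible to $K_{3,4}$ excludes a graph with one crossing, and (A) applies. By Lemma (4.2) we may assume that the underlying graph $G$ is $3$-connected.

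CLAIM 1. *Of two disjoint, nonadjacent lobes $L_1,L_2$, at least one is flat.*

*Proof.* By Menger's theorem there are three disjoint paths, possibly of length zero, from $N(L_1)$ to $N(L_2)$. Each contains exactly one node of $N(L_i)$ and has its ends outside $L_i$. So the paths avoid $L_1\cup L_2$. If neither lobe is flat, apply (B) to both and contract the paths. This gives a $K_{3,4}$ minor.

In particular, every tree edge has a flat side. Direct it away from such a side, and let $B$ be a bag that no edge leaves. Then all branches at $B$ are flat. The bag $B$ can be found by planarity tests.

CLAIM 2. *At most one adhesion set of $B$ is crowded.*

*Proof.* Suppose that $Z\neq Z'$ are both crowded. A branch with neighbourhood $Z'$, together with $Z'\setminus Z$, is connected and avoids $Z$. So $Z'$ meets only one component of $G-Z$. Let $L$ be the union of two other components. In the same way, let $L'$ be the union of two components of $G-Z'$ that miss $Z$.

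Take $z\in Z\setminus Z'$. The set $L\cup\{z\}$ is connected and avoids $Z'$, so it lies in a component of $G-Z'$ that meets $Z$. Therefore $L$ and $L'$ are disjoint and nonadjacent. Neither is flat, contrary to Claim 1.

Now compute the profiles of the branches at $B$. By Theorem (2.4), each branch can be replaced by one star and arcs between its terminals. If the torso of $B$ has tree-width at most $h$, we replace all branches. The resulting digraph has tree-width at most $\max\{h,3\}$, and we solve it directly.

If the torso is planar, we replace the branches whose neighbourhoods are not crowded, and delete the others. The resulting digraph is planar by Lemma (5.4). If there is no crowded adhesion set, we solve this planar problem. Otherwise let $Z$ be the unique crowded one. For each of its six orders, force that order by arcs along the torso triangle on $Z$, solve the planar problem, and add the profile values of the deleted branches. By Lemma (2.1) the best of the six results is optimal, and the corresponding order extends to an optimal order of the given digraph. ∎

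Together these results give the following classification.

**COROLLARY (5.7).** *Let $H$ be a fixed graph, and consider* (FAS) *in digraphs not contractible to $H$.*

(i) *Suppose that $H$ has no two disjoint pairs of twins. The problem is polynomially solvable if $H$ is planar, or becomes planar on deleting a node that has a twin. Otherwise it is NP-hard.*

(ii) *For $H=K_t$, it is polynomially solvable if $t\leqslant4$, and NP-hard otherwise.*

(iii) *For $H=K_{s,t}$ with $s\leqslant t$, it is polynomially solvable if $s\leqslant2$, or if $s=3$ and $t\leqslant4$. Otherwise it is NP-hard.*

*Proof.* A twinned planar graph without two disjoint pairs of twins is once-twinned. So (i) follows from Theorems (5.2) and (5.5), and (ii) is a special case of (i). The polynomial cases of (iii) follow from Theorems (5.5) and (5.6). In the remaining cases $H$ contains $K_{3,5}$ or $K_{4,4}$, and both of these are covered by Corollary (5.3). ∎

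The boundary lies very close to the theorem of [4]. If we subdivide edges of $K_{3,3}$ that all meet one node, the resulting graph $H$ is once-twinned, and the problem remains polynomially solvable. If instead we subdivide two disjoint edges, then $H$ has no twins, and the problem is NP-hard.

## 6. FINAL REMARKS

A $3$-sum identifies a triangle of one graph with a triangle of another, possibly deleting some of its edges. Every twinned planar graph arises from a planar graph by $3$-sums with copies of $K_4$. Moreover, a minor-closed class of unbounded tree-width contains all planar graphs [17]. So for a minor-closed class that is closed under $3$-sums, (FAS) is polynomially solvable if the tree-width is bounded, and NP-hard otherwise.

The contrast with max-cut is explained by Theorem (2.4). Three terminals admit only four cuts, and any four values can be matched by three edge weights and a constant. They admit six orders, and the six values can be matched by a flat piece only when (1) holds.

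Our classification of excluded minors is not complete. The graphs $H$ left open are all twinned planar apex graphs that are not once-twinned. Among them is the union of $k\geqslant2$ copies of $K_{3,3}$ with one node in common. Its genus grows with $k$, so for large $k$ the graphs not contractible to it include all graphs on any given surface. We have not been able to decide whether (FAS) is polynomially solvable on a fixed surface, even the projective plane or the torus. We also do not know whether (FAS) is NP-hard on some minor-closed class that contains neither all twinned planar graphs nor all apex graphs.
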